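# Exact Economic Dispatch without Consensus: Projected Push-Sum Gradient Descent-Ascent with a Constant Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the projected push-sum gradient descent-ascent of Zimmermann, Tatarenko, Willert and Adamy computes on economic dispatch problems when its step-size $\alpha$ is small and constant. The agents' estimates need not reach consensus. Their own power outputs nevertheless converge geometrically to the exact optimal dispatch for a demand reduced by $\alpha\kappa\lambda$. Here $\lambda$ is the price, and $\kappa$ is a difference between mean hitting times and mean return times of the network. If $\kappa=0$, the method is therefore exact without gradient tracking or a vanishing step-size. For out-degree weights, we classify the graphs that are exact for every linear balance equation. Up to replacing vertices by cliques, they are the one-way rings, the doubly regular tournaments and their doubles. On these graphs we obtain a step-size bound that does not depend on the number of agents.

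## I. Introduction

In the distributed economic dispatch problem (DEDP), networked generators have to meet a demand at minimal total cost, while each of them knows only its own cost and limits. Zimmermann, Tatarenko, Willert and Adamy [1] proposed a method for this setting on directed graphs. Every agent estimates the whole vector of outputs, mixes its estimate by push-sum, and projects its gradient step onto the power balance. Its private limits are enforced by its own Lagrange multipliers. The analysis in [1] requires a vanishing step-size and gives no rate.

With a constant step-size $\alpha$, methods of this kind are known to be biased. Convergence to an $O(\alpha)$-neighborhood of the optimum was proved for decentralized gradient descent in [2] and for gradient-push in [3]. For the projected method, [4] gives $O(\sqrt\alpha)$ in general and $O(\alpha)$ on half-spaces. A first-order expansion of the unconstrained bias is derived in [5]. Some bias is unavoidable, because a fixed point with consensus would have to be stationary for every local cost [6]. Exact methods therefore carry correction or tracking variables [6], [7], [8]. Gradient play in games is exact without them [9], but there each agent's gradient step vanishes at the solution, which is not the case in the DEDP.

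The obstruction in [6] concerns the estimates. A generator, however, implements only one coordinate of its estimate, namely its own output. This suggests a question that we have not found in the literature: *which dispatch do these own coordinates form under a constant step-size, and can it be exactly optimal although the agents disagree forever?*

Our answer has three parts.

First, on every strongly connected graph the outputs converge to the optimal dispatch for the demand $D-\alpha\kappa\lambda$. The network thus acts as a price-elastic load. This is an identity rather than a bound or an expansion, and it holds with non-quadratic costs and active limits. The same analysis gives the order of the error for step-sizes proportional to $t^{-\gamma}$, $\gamma<1$.

Second, we characterize the networks on which $\kappa$ vanishes for every balance equation. For the out-degree weights suggested in [1], we reduce their classification to a theorem of Jørgensen [11] on normally regular digraphs. The one-way ring is exact, whereas every incomplete undirected graph underproduces at a positive price.

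Third, we give an explicit step-size bound on the exact networks, and we show that every strongly connected graph can emulate one of them.

Hitting times are known to govern the error of noisy consensus [10], but we know of no earlier result in which their cancellation removes the bias of a gradient method. We do not claim a lower communication cost than that of dual tracking methods such as [8].

Section II fixes the notation. Section III states the problem and constructs the fixed point, and Section IV proves convergence to it. Section V treats the exact networks. Section VI contains examples, and Section VII concludes.

## II. Notation and Graphs

We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $a_+=\max(a,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\Pi_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$. The agents' vectors $x_i\in\mathbb R^n$ are stacked as the rows of a matrix $x$.

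The graph $\mathcal G$ is fixed and strongly connected, and it has a loop at every vertex. The matrix $P$ is column-stochastic, with $P_{ij}>0$ exactly when $j$ sends to $i$. The *out-degree weights* are $P_{ij}=1/d_j$ on all edges, where the out-degree $d_j$ counts the loop.

By the Perron-Frobenius theorem, $P^t\mathbf 1$ converges geometrically to a positive vector $y$ with $Py=y$ and $\mathbf 1^Ty=n$. We put

$$Y=\operatorname{diag}(y),\qquad Q=Y^{-1}PY,\qquad \|x\|_y^2=\sum_i y_i\|x_i\|^2,$$

and denote the associated inner product by $\langle\cdot,\cdot\rangle_y$. The matrix $Q$ is row-stochastic, and $y^TQ=y^T$.

Consider the random walk that moves from $j$ to $i$ with probability $P_{ij}$. Let $T_{ji}$ be the expected first time $t\ge1$ at which it is at $i$ when started from $j$. In particular, $T_{ii}$ is a mean return time.

## III. Projected Push-Sum with a Constant Step-Size

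### A. Problem formulation and algorithm

We consider

$$\min_{p}\ \sum_{i=1}^n C_i(p_i)\quad\text{s.t.}\quad \eta^Tp=D,\qquad p_{i,\min}\le p_i\le p_{i,\max},\quad i\in[n]. \tag{1}$$

The vector $\eta\ge0$ contains delivery factors, which model linear transmission losses. Let $\mathcal H=\{p:\eta^Tp=D\}$.

**Assumption 1.** Each $C_i:\mathbb R\to\mathbb R$ is $m$-strongly convex with an $L$-Lipschitz derivative, and $p_{i,\min}<p_{i,\max}$. Problem (1) is feasible. At its solution $p^*$, some generator $i_0$ with $\eta_{i_0}>0$ is strictly between its limits.

The optimal price $\lambda^*=C_{i_0}'(p^*_{i_0})/\eta_{i_0}$ and the optimal multipliers $\mu_i^*\in\mathbb R^2$ of the limits are then unique. Strict complementarity is not required.

**Assumption 2.** The global set $\mathcal X\subset\mathcal H$ is closed and convex, and $p^*$ is an interior point of $\mathcal X$ relative to $\mathcal H$. The multiplier sets are $\mathcal M_i=[0,M]^2$, where $M$ exceeds all optimal multipliers.

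**Remark 1.** The DEDP in [1] has quadratic costs, $\eta=\mathbf 1$ and $\mathcal X=\{p\in\mathcal H:p\ge0\}$. This set satisfies Assumption 2 whenever $p^*>0$. The choice $\mathcal X=\mathcal H$ always does.

Let $g_i(p_i)=(p_{i,\min}-p_i,\ p_i-p_{i,\max})$. Starting from $y[0]=\mathbf 1$, $x_i[0]\in\mathcal X$ and $\mu_i[0]\in\mathcal M_i$, the algorithm of [1] reads

$$y[t+1]=Py[t],\qquad z[t]=Q[t]x[t], \tag{2a}$$

$$x_i[t+1]=\Pi_{\mathcal X}\Big(z_i[t]-\alpha_t\frac{u_i[t]}{y_i[t+1]}\,e_i\Big), \tag{2b}$$

$$\mu_i[t+1]=\Pi_{\mathcal M_i}\big(\mu_i[t]+\alpha_t\,g_i(p_i[t])\big). \tag{2c}$$

Here $Q[t]=\operatorname{diag}(y[t+1])^{-1}P\operatorname{diag}(y[t])$ and

$$p_i[t]=z_{ii}[t],\qquad \nu_i=\mu_{i,2}-\mu_{i,1},\qquad u_i=C_i'(p_i)+\nu_i .$$

We call the diagonal $p[t]$ of $z[t]$ the *output*.

Let $R=I-\eta\eta^T/\|\eta\|^2$ and $v_i=Re_i$. Since $z_i[t]\in\mathcal X\subset\mathcal H$ and $\Pi_{\mathcal X}=\Pi_{\mathcal X}\circ\Pi_{\mathcal H}$, we may replace $e_i$ by $v_i$ in (2b). The *frozen iteration* is (2) with $y[t]\equiv y$ and $\alpha_t\equiv\alpha$.

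### B. The network constant and the fixed point

Define

$$\kappa=\kappa(P,\eta)=\frac1{n\|\eta\|^2}\sum_{i<j}\eta_i^2\eta_j^2\,\big(T_{ij}+T_{ji}-T_{ii}-T_{jj}\big). \tag{3}$$

For $\eta=\mathbf 1$, this is the mean of all entries of $(T_{ij})$ minus the mean of its diagonal entries. We compute it through the matrix

$$G=\sum_{k\ge1}\Big(Q^k-\tfrac1n\mathbf 1y^T\Big)Y^{-1}.$$

Telescoping the series gives

$$(I-Q)G=G(I-P)=Y^{-1}P-\tfrac1n\mathbf 1\mathbf 1^T. \tag{4}$$

Part a) of the next lemma is a form of the classical passage time formula [12].

**Lemma 1.** *The following statements hold.*

*a) $T_{ii}=n/y_i$ and $T_{ji}-T_{ii}=n(G_{ii}-G_{ij})$.*

*b) Let $N=\operatorname{diag}(\eta)R$ and $\beta_i=(GN)_{ii}$. Then $\eta^T\beta=\kappa$.*

*c) If $P$ is doubly stochastic, then $\kappa(P,\mathbf 1)=\sum_{\zeta\ne1}\zeta/(1-\zeta)$, where $\zeta$ runs over the eigenvalues of $P$ with multiplicity.*

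*Proof.* Part a): Fix $i$ and let $\tau_j=T_{ji}$. Conditioning on the first step yields

$$\tau^T(I-P)=\mathbf 1^T-T_{ii}\,e_i^TP.$$

Multiplying by $y$ gives $T_{ii}=n/y_i$. By (4), the right side then equals $-n\,e_i^TG(I-P)$. Hence $\tau^T+n\,e_i^TG$ is a left Perron vector of $P$ or zero, and so its entries are equal.

Part b): We have $\beta_i=\eta_i\|\eta\|^{-2}\sum_j\eta_j^2(G_{ii}-G_{ij})$. The claim follows from a).

Part c): Here $y=\mathbf 1$ and $G\mathbf 1=0$, so b) gives $\kappa=\operatorname{tr}G$. ∎

The response of generator $i$ to a price $\lambda$ and the total supply are

$$\pi_i(\lambda)=\operatorname*{arg\,min}_{p_{i,\min}\le p\le p_{i,\max}}\big(C_i(p)-\lambda\eta_ip\big),\qquad S(\lambda)=\eta^T\pi(\lambda).$$

The vector $\pi(\lambda)$ is the optimal dispatch for the demand $S(\lambda)$. In particular, $p^*=\pi(\lambda^*)$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There is an interval around $\lambda^*$ in which, for all sufficiently small $\alpha\ge0$, the equation*

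$$S(\lambda)=D-\alpha\kappa\lambda \tag{5}$$

*has a unique solution $\lambda_\alpha$. The frozen iteration has a fixed point $(\hat x,\hat\mu)$ with output $\hat p=\pi(\lambda_\alpha)$. All these quantities are Lipschitz in $\alpha$. At $\alpha=0$, we have $\lambda_0=\lambda^*$, $\hat x_i=p^*$ and $\hat\mu=\mu^*$.*

*Proof.* Each $\pi_i$ is non-decreasing and Lipschitz. On an interval around $\lambda^*$ we have $C_{i_0}'(\pi_{i_0}(\lambda))=\eta_{i_0}\lambda$, so the difference quotients of $S$ are at least $\eta_{i_0}^2/L$ there. For small $\alpha$, those of $S(\lambda)+\alpha\kappa\lambda$ are at least half of this. This gives existence, uniqueness and Lipschitz continuity of $\lambda_\alpha$.

Write $\lambda=\lambda_\alpha$ and set

$$\hat\mu_{i,1}=\big(C_i'(\hat p_i)-\lambda\eta_i\big)_+,\qquad \hat\mu_{i,2}=\big(\lambda\eta_i-C_i'(\hat p_i)\big)_+ .$$

These multipliers are below $M$ for small $\alpha$, and they vanish at inactive limits. Thus they are fixed by (2c) when the output is $\hat p$. Moreover, $\hat u=\lambda\eta$. Now define

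$$\hat z=\mathbf 1(\hat p+\alpha\lambda\beta)^T-\alpha\lambda\,GN,\qquad \hat x=\hat z-\alpha\lambda\,Y^{-1}N. \tag{6}$$

The diagonal of $\hat z$ is $\hat p$. Since $\mathbf 1^TN=0$, equation (4) gives $(QG+QY^{-1})N=GN$, and hence $Q\hat x=\hat z$. Since $N\eta=0$, Lemma 1 b) and (5) give

$$\eta^T\hat x_i=\eta^T\hat p+\alpha\lambda\kappa=D.$$

As $\hat x_i=p^*+O(\alpha)$, these rows lie in $\mathcal X$ for small $\alpha$. Finally, (6) says that $\hat x_i=\hat z_i-\alpha\hat u_iv_i/y_i$, which is (2b). ∎

**Remark 2.** At this fixed point, the normalized local prices agree exactly, because the projected gradients must sum to $R\hat u=0$. The limits hold exactly, because each multiplier integrates the violation by its owner's output. Only the balance can fail, since the outputs are read from $n$ different rows.

## IV. Convergence of the Algorithm

In this section, $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $\alpha$ or on the state. A tilde denotes the deviation from the fixed point of Lemma 2, and a superscript $+$ denotes the value after one frozen step.

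We index the limits by $l=(i,1)$ and $l=(i,2)$, with signs $\varsigma_l=-1$ and $\varsigma_l=+1$. Let $s_l=-g_l(\hat p_i)\ge0$ be the slack at the fixed point. Then

$$g_l(p_i)=\varsigma_l\tilde p_i-s_l,\qquad s_l\hat\mu_l=0 .$$

We use the quantities

$$V=\|\tilde x\|_y^2+\|\tilde\mu\|^2,\qquad \xi=\frac1n\sum_iy_i\tilde x_i,\qquad r_l=\min(\mu_l,s_l),$$

$$\psi_l=\tilde\mu_l-r_l=(\mu_l-s_l)_+-\hat\mu_l,\qquad \phi_i=\psi_{i,2}-\psi_{i,1}.$$

Note that $|\psi_l|\le|\tilde\mu_l|\le M$.

The function $V$ is that of [1], recentered at the fixed point. We add a primal-dual cross term, a standard device [13]. The thresholding in $\psi$ makes the estimate uniform when a slack is close to zero.

**Proposition 1.** *Let Assumptions 1 and 2 hold. There are $\epsilon,\bar\alpha>0$ such that, for $0<\alpha\le\bar\alpha$ and all states with $x_i\in\mathcal X$ and $\mu_i\in\mathcal M_i$, the function $W=V+\epsilon\,\phi^T\xi$ satisfies*

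$$V/2\le W\le2V,\qquad W^+\le(1-c\alpha)W .$$

*Proof.* Take $\bar\alpha\le1/2$ and put $E=\|\tilde x\|_y^2+\mu^Tr$. Since $r_l^2\le\mu_lr_l$, we have $\|r\|^2\le E$.

*Step 1: the change of $V$.* Let $\delta=\|\tilde x-\mathbf 1\xi^T\|_y$. Jensen's inequality gives $\|Qw\|_y\le\|w\|_y$. As $Q$ is irreducible with a positive diagonal, equality holds only for constant $w$. Hence there is $\sigma<1$ such that

$$\|\tilde z-\mathbf 1\xi^T\|_y\le\sigma\delta,\qquad \|\tilde z\|_y^2\le\|\tilde x\|_y^2-(1-\sigma^2)\delta^2 .$$

In particular $\|\xi-\tilde p\|\le K\delta$, and therefore

$$\|\tilde x\|_y^2=n\|\xi\|^2+\delta^2\le K(\delta^2+\|\tilde p\|^2).$$

Let $\rho_i=z_i-\alpha u_iv_i/y_i-x_i^+$ be the projection residual, and let $\varrho=\sum_iy_i\|\rho_i\|$. For small $\alpha$, the set $\mathcal X$ contains a ball in $\mathcal H$ of fixed radius $r_0$ around $\hat x_i$. Testing the projection inequality on this ball gives $\rho_i^T\tilde x_i^+\ge r_0\|\rho_i\|$. Now $\tilde x_i^++\rho_i=\tilde z_i-\alpha\tilde u_iv_i/y_i$, and $v_i^T\tilde z_i=\tilde p_i$ because $\tilde z_i\perp\eta$. Thus

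$$\|\tilde x^+\|_y^2\le\|\tilde z\|_y^2-2\alpha\,\tilde u^T\tilde p-2r_0\varrho+K\alpha^2V. \tag{7}$$

For the multipliers we have $|\tilde\mu_l^+|\le|\tilde\mu_l+\alpha(\varsigma_l\tilde p_i-r_l)|$. If $s_l=0$, this is non-expansiveness of the projection. If $s_l>0$, it follows from $\hat\mu_l=0$ and $r_l\le s_l$. Squaring, and using $\tilde\mu_lr_l=\mu_lr_l\ge2\alpha r_l^2$, gives

$$(\tilde\mu_l^+)^2\le\tilde\mu_l^2+2\alpha\varsigma_l\tilde\mu_l\tilde p_i-\alpha\mu_lr_l+2\alpha^2\tilde p_i^2. \tag{8}$$

We add (7) and the inequalities (8). Strong convexity gives $(\tilde u-\tilde\nu)^T\tilde p\ge m\|\tilde p\|^2$, and so

$$V^+\le V-c\alpha E-2r_0\varrho+K\alpha^2V. \tag{9}$$

*Step 2: control of the multipliers.* We claim that

$$V\le K\big(E+\|R\phi\|^2\big). \tag{10}$$

Choose $s_0>0$, independent of small $\alpha$, so that $s_l\ge s_0$ for both limits of $i_0$ and for at least one limit of every generator. For these limits, $\hat\mu_l=0$ and $r_l\ge\mu_l\min(1,s_0/M)$, so $\psi_l^2\le\tilde\mu_l^2\le KE$. In particular, $\phi_{i_0}^2\le KE$.

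Since $\eta_{i_0}>0$, the expression $\|R\phi\|+|\phi_{i_0}|$ is a norm of $\phi$. Hence $\|\phi\|^2\le K(E+\|R\phi\|^2)$. Every remaining limit $l$ of a generator $i$ has a partner $l'$ among the limits above, and $|\tilde\mu_l|\le|\phi_i|+|\psi_{l'}|+r_l$. This proves (10).

*Step 3: the cross term.* We have $|\psi_l^+-\psi_l|\le\alpha(|\tilde p_i|+r_l)$. If $\mu_l\ge s_l$, this holds because $r_l=s_l$. Otherwise it holds because $(\mu_l-s_l)_+=0$ and $\mu_l^+\le\mu_l+\alpha|\tilde p_i|$. Consequently,

$$\|\phi^+-\phi\|\le K\alpha\sqrt E,\qquad \|\tilde u-\phi\|\le K\sqrt E ,$$

where the second bound uses the Lipschitz continuity of $C_i'$. Averaging the primal update gives

$$\xi^+=\xi-\frac\alpha nR\tilde u-\frac1n\sum_iy_i\rho_i.$$

Moreover, $\|\phi\|\le K\min(1,\sqrt V)$, and $\|\xi^+\|\le K\sqrt V$ by (9). Therefore

$$\begin{aligned}(\phi^+)^T\xi^+-\phi^T\xi&=\phi^T(\xi^+-\xi)+(\phi^+-\phi)^T\xi^+\\&\le-\frac\alpha n\|R\phi\|^2+K\alpha\sqrt{EV}+K\varrho\\&\le-c\alpha V+K\alpha E+K\varrho ,\end{aligned}$$

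where the last line follows from (10) and Young's inequality.

Add $\epsilon$ times this inequality to (9). For a sufficiently small fixed $\epsilon$, the terms in $E$ and $\varrho$ are non-positive and $|\epsilon\phi^T\xi|\le V/2$. We obtain $W^+\le W-(\epsilon c\alpha-K\alpha^2)V$, and it remains to decrease $\bar\alpha$. ∎

We can now state the first main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every initial state, algorithm (2) has the following properties.*

*a) If $\alpha_t\equiv\alpha\in(0,\bar\alpha]$, then $(x[t],\mu[t])$ converges geometrically to $(\hat x,\hat\mu)$. The limit $\hat p$ of the outputs is the optimal dispatch for the demand $D-\alpha\kappa\lambda_\alpha$. It equals $p^*$ if and only if $\kappa\lambda^*=0$.*

*b) If $\alpha_t=a/(t+1)^\gamma$ with $a>0$ and $0<\gamma<1$, then*

$$p[t]=\pi(\lambda_{\alpha_t})+O(1/t),\qquad D-\eta^Tp[t]=\big(\kappa\lambda^*+o(1)\big)\alpha_t .$$

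*Thus $\|p[t]-p^*\|$ is $\Theta(t^{-\gamma})$ if $\kappa\lambda^*\neq0$, and it is $O(1/t)$ otherwise.*

*Proof.* The function $W$ is a fixed quadratic form in the vector $(\tilde x,\tilde\mu,\phi,\xi)$. This vector is Lipschitz in $(x,\mu,\alpha)$ and has norm at most $K\sqrt W$. For two arguments at distance $\Delta$, we thus have $|W-W'|\le K(\sqrt W+\sqrt{W'})\Delta$. So $\sqrt W$ is Lipschitz in $(x,\mu,\alpha)$.

Once $\alpha_t\le\bar\alpha$, let $\omega_t$ be the value of $\sqrt W$ at $(x[t],\mu[t],\alpha_t)$. Since $y[t]\to y$ geometrically, a step of (2) differs from a frozen step by at most $K\theta^t(1+\omega_t)$, for some $\theta<1$. Proposition 1 yields

$$\omega_{t+1}\le(1-c\alpha_t+K\theta^t)\,\omega_t+K\theta^t+K|\alpha_{t+1}-\alpha_t|. \tag{11}$$

Part a): The last term of (11) vanishes, so $\omega_t\to0$ geometrically. If $\kappa\lambda^*=0$, then $\lambda^*$ solves (5) and $\hat p=p^*$. Conversely, if $\hat p=p^*$, then generator $i_0$ forces $\lambda_\alpha=\lambda^*$, and (5) gives $\kappa\lambda^*=0$.

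Part b): For $t\ge t_0$, inequality (11) becomes $\omega_{t+1}\le(1-ct^{-\gamma})\omega_t+Kt^{-1-\gamma}$. Enlarge $t_0$ so that $ct_0^{-\gamma}\le1$ and $ct_0^{1-\gamma}\ge2$, and let $B=\max(2K/c,\ t_0\omega_{t_0})$. Then $\omega_t\le B/t$ implies

$$\omega_{t+1}\le B/t-B/t^2\le B/(t+1).$$

Hence $\omega_t=O(1/t)$. The claims now follow from (5) and the Lipschitz continuity of $\pi(\lambda_\alpha)$ in $\alpha$. ∎

## V. Lossless Networks

We call $P$ *lossless* if $\kappa(P,\eta)=0$ for all $\eta$. By Theorem 1, these are precisely the networks on which small constant step-sizes solve every problem satisfying Assumptions 1 and 2.

**Lemma 3.** *The following statements are equivalent.*

*a) $P$ is lossless.*

*b) $T_{ij}+T_{ji}=T_{ii}+T_{jj}$ for all $i,j$.*

*c) $\langle w-Qw,Qw\rangle_y=0$ for all $w\in\mathbb R^n$, that is, $2Q-I$ is an isometry of $\|\cdot\|_y$.*

*Proof.* The sum in (3) is a polynomial in $\eta$, so a) and b) are equivalent. By Lemma 1 a),

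$$T_{ij}+T_{ji}-T_{ii}-T_{jj}=n\,(e_i-e_j)^TG(e_i-e_j).$$

By polarization, b) holds if and only if $b^TGb=0$ for all $b\perp\mathbf 1$. These vectors are exactly those of the form $b=(I-P)Yw=Y(w-Qw)$. For them, (4) gives $Gb=Qw-\frac1n\mathbf 1y^Tw$. Hence

$$b^TGb=\langle w-Qw,Qw\rangle_y=\tfrac14\big(\|w\|_y^2-\|(2Q-I)w\|_y^2\big),$$

which proves the equivalence of b) and c). ∎

For example, the one-way ring with weights $1/2$ has $2Q-I$ equal to a cyclic shift, so it is lossless. To list all examples with out-degree weights, we need three notions for loopless digraphs.

- A tournament is *doubly regular* if all vertices have the same out-degree and all pairs of vertices have the same number of common out-neighbors. A single vertex is included. The nontrivial ones correspond to skew Hadamard matrices, and the Paley tournaments are examples.
- The *double* of a tournament on $\{1,\dots,k\}$ has the vertices $0,\dots,k,0',\dots,k'$. Its arcs are $0\to i\to0'\to i'\to0$ for every $i\ge1$, and $i\to j\to i'\to j'\to i$ for every arc $i\to j$ of the tournament.
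- The *$s$-fold blow-up* of a digraph replaces each vertex by $s\ge1$ mutually connected vertices, and each arc by all $s^2$ arcs between the corresponding groups.

We use the following result of Jørgensen [11, Theorems 13 and 14 and Corollary 5]. A connected loopless digraph has an adjacency matrix $B$ with

$$BB^T=kI+\tfrac{k-1}2(B+B^T)\quad\text{for some odd }k \tag{12}$$

only if it is a blow-up of a directed cycle of length at least three, of a doubly regular tournament, or of the double of such a tournament. Conversely, each of these blow-ups is complete or satisfies (12), and all its in- and out-degrees are equal.

**Theorem 2.** *With out-degree weights, $P$ is lossless if and only if $\mathcal G$ without its loops is a blow-up of a one-way ring, of a doubly regular tournament, or of the double of a doubly regular tournament. In these cases $P$ is doubly stochastic.*

*Proof.* Let $P$ be lossless. By Lemma 3 c), the matrix $O=2P-I$ satisfies $O^TY^{-1}O=Y^{-1}$, and hence also $OYO^T=Y$. The diagonal entries of these two identities are

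$$\sum_jP_{ij}^2\,y_j=P_{ii}\,y_i,\qquad \sum_iP_{ij}^2/y_i=P_{jj}/y_j .$$

Out-degree weights satisfy $P_{ij}^2=P_{ij}/d_j$ and $P_{ii}=1/d_i$. The first equation therefore says that $(y_j/d_j)_j$ is a right Perron vector of $P$. It must be proportional to $y$, so all $d_j$ have the same value $d$. The second equation says that $(1/y_i)_i$ is a left Perron vector. It must be constant, so $y=\mathbf 1$.

Let $A=dP^T$ be the adjacency matrix, including the loops. The identity $O^TO=I$ becomes

$$2AA^T=d\,(A+A^T). \tag{13}$$

Two vertices joined in both directions thus have the same out-neighborhood. If all arcs are of this kind, then $\mathcal G$ is complete, which is the blow-up of a single vertex. Otherwise, some pair has $d/2$ common out-neighbors, so $d$ is even. Then $B=A-I$ satisfies (12) with $k=d-1$, and Jørgensen's result applies.

Conversely, each listed graph is regular and satisfies (13). Hence $y=\mathbf 1$ and $2P-I$ is orthogonal. ∎

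Blow-ups of the tournaments and their doubles have $d\ge n/2$. Blown-up one-way rings are thus the only sparse examples.

On all these graphs, the step-size does not have to shrink with $n$ or with the spectral gap.

**Theorem 3.** *Let $P$ be doubly stochastic and lossless, and let Assumptions 1 and 2 hold with $\mathcal X=\mathcal H$. For every constant step-size*

$$0<\alpha<\min\{2/L,\ m/4\}$$

*and every initial state, $(p[t],\mu[t])$ converges geometrically to $(p^*,\mu^*)$.*

*Proof.* Here $y[t]\equiv\mathbf 1$ and $Q[t]\equiv P$. As $\kappa=0$ and $\mathcal X=\mathcal H$, formula (6) with $\lambda=\lambda^*$ gives a fixed point for every $\alpha$. We keep the notation of Section IV, but constants may now depend on $\alpha$. Write $\Delta z=z^+-z$, and likewise for the other variables.

We have $\tilde x^+=\tilde z-\alpha\operatorname{diag}(\tilde u)R$ and $\tilde z^+=P\tilde x^+$. Lemma 3 c) gives $\langle\tilde x^+-\tilde z^+,\tilde z^+\rangle=0$, so

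$$\|\tilde z^+\|^2=\|\tilde z\|^2-\|\Delta z\|^2-2\alpha\,\tilde u^T\tilde p^+ .$$

The projection inequality for (2c) gives

$$\|\tilde\mu^+\|^2\le\|\tilde\mu\|^2-\|\Delta\mu\|^2+2\alpha\,\tilde p^T\tilde\nu^+-2\alpha\,s^T\mu^+ .$$

Consider

$$U=\|\tilde z\|^2+\|\tilde\mu\|^2+2\alpha\,\tilde\nu^T\tilde p .$$

Since $\|\tilde\nu\|\le\sqrt2\|\tilde\mu\|$ and $2\alpha^2<m/L\le1$, the function $U$ is bounded above and below by positive multiples of $\|\tilde z\|^2+\|\tilde\mu\|^2$.

Write $\tilde u_i=h_i\tilde p_i+\tilde\nu_i$ with $h_i\in[m,L]$, and put $q=\tilde p+\tilde p^+$. The two estimates above give

$$U^+-U\le-\|\Delta z\|^2-\|\Delta\mu\|^2-2\alpha\,s^T\mu^+-2\alpha\sum_ih_i\tilde p_i\tilde p_i^++2\alpha\,\Delta\nu^Tq .$$

Using $4\tilde p_i\tilde p_i^+=q_i^2-(\Delta p_i)^2$ and $\|\Delta p\|\le\|\Delta z\|$, we obtain

$$\begin{aligned}U^+-U\le&-\Big(1-\frac{\alpha L}2\Big)\|\Delta z\|^2-2\alpha\,s^T\mu^+\\&-\Big(\|\Delta\mu\|^2-2\sqrt2\,\alpha\|\Delta\mu\|\,\|q\|+\frac{\alpha m}2\|q\|^2\Big).\end{aligned}$$

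The last quadratic form is positive definite because $\alpha<m/4$. Hence $U^+\le U-cF$, where

$$F=\|\Delta z\|^2+\|\Delta\mu\|^2+\|q\|^2+s^T\mu^+ .$$

It remains to show that $U\le KF$. First, $\tilde p=(q-\Delta p)/2$, so $\|\tilde p\|^2\le KF$. If $s_l>0$, then $(\mu_l^+)^2\le M\mu_l^+\le KF$, and hence $\tilde\mu_l^2\le KF$. This applies to both limits of $i_0$, so $\tilde u_{i_0}^2\le KF$. Together with $\mathbf 1^T\Delta z=-\alpha\,\tilde u^TR$, it yields $\|\tilde u\|^2\le KF$, and therefore $\|\tilde\nu\|^2\le KF$. Every generator has a limit with $s_l>0$, so $\|\tilde\mu\|^2\le KF$.

Finally,

$$(I-P)\tilde z=-\Delta z-\alpha P\operatorname{diag}(\tilde u)R$$

shows that the rows of $\tilde z$ agree up to $K\sqrt F$. Its diagonal is $\tilde p$, so $\|\tilde z\|^2\le KF$. ∎

**Corollary 1.** *Under Assumption 1, exact geometric convergence with the step-sizes of Theorem 3 can be achieved on every strongly connected graph, once the agents have agreed on a closed walk through all vertices.*

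*Proof.* Create one virtual agent for each visit of the walk. These agents form a one-way ring whose links are links of $\mathcal G$. Assign each generator to one visit of its vertex. Give every other virtual agent the factor $\eta_i=0$, the cost $mp^2/2$ and the limits $[-1,1]$. The added variables decouple from (1), and Theorem 3 applies to the ring. ∎

If their coordinates and multipliers are initialized at zero, the added agents only average and forward the vector they receive.

## VI. Examples

All examples use out-degree weights.

**Undirected graphs.** If $\mathcal G$ is undirected and not complete, then $\kappa>0$ for all $\eta>0$. This follows from a resistance bound of Coppersmith, Feige and Shearer [14], whose short proof we recall.

With $\mathrm{vol}=\sum_id_i$, we have $T_{ii}=\mathrm{vol}/d_i$. For $i\ne j$, the commute time identity and the Dirichlet principle [15] give

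$$T_{ij}+T_{ji}=\mathrm{vol}\cdot\max_f\frac{(f_i-f_j)^2}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_{\text{edges }\{a,b\}}(f_a-f_b)^2,$$

where $f$ ranges over non-constant vectors. For $f=e_i/d_i-e_j/d_j$,

$$\mathcal E(f)=\frac1{d_i}+\frac1{d_j}-\frac1{d_i^2}-\frac1{d_j^2}+\frac{2A_{ij}}{d_id_j}\le\frac1{d_i}+\frac1{d_j}=f_i-f_j .$$

Every term of (3) is therefore non-negative, and the terms of non-adjacent pairs are positive. At a positive price, these networks always fall short of the demand.

**One-way and two-way rings.** On the two-way ring with $n\ge3$, vertices at distance $h\geq1$ have $T_{ij}=\frac32h(n-h)$, and $T_{ii}=n$. This gives

$$\kappa(P,\mathbf 1)=\frac{(n-1)(n-3)}4 .$$

Adding the reverse links to a one-way ring with $n\ge4$ thus turns an exact network into a biased one.

As a concrete case, take four generators with $C_i(p)=p^2/2+(i-1)p$, $\eta=\mathbf 1$ and $D=16$. Let all limits be $[1,10]$, except that $p_{1,\max}=4$. Then $\lambda^*=6$ and $p^*=(4,5,4,3)$. On the ring $1\to2\to3\to4\to1$ with $\mathcal X=\mathcal H$ and $\alpha=1/5$, Theorem 3 applies and (6) gives

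$$\lim_{t\to\infty}z[t]=\begin{pmatrix}\mathbf 4&5.6&4&2.4\\3.4&\mathbf 5&4.6&3\\4&4.4&\mathbf 4&3.6\\4.6&5&3.4&\mathbf 3\end{pmatrix}.$$

No row equals $p^*$, and the last row even violates the limit of generator 1. The diagonal is exactly $p^*$. On the two-way ring, (5) gives $\lambda_\alpha=24/(4+\alpha)$ for small $\alpha$, and the demand is missed by $18\alpha/(4+\alpha)$.

**Surplus and isolated exactness.** Arrange $\ell\ge3$ directed triangles in a ring, and let every vertex also send to all three vertices of the next triangle. Then $d=5$. The eigenvalues of $P$ are $(2+3\omega)/5$ for $\omega^\ell=1$, and $(1+e^{\pm2\pi\mathrm i/3})/5$ with multiplicity $\ell$ each. Lemma 1 c) yields

$$\kappa(P,\mathbf 1)=\frac56(\ell-1)+\frac{15}7\ell-(3\ell-1)=\frac{7-\ell}{42}.$$

At a positive price, this network underproduces for $\ell<7$ and overproduces for $\ell>7$. For $\ell=7$ it is exact for $\eta=\mathbf 1$. It is not lossless, because $d$ is odd and the graph is not complete. The requirement "for all $\eta$" in Theorem 2 is therefore essential.

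## VII. Conclusion

With a small constant step-size, the method of [1] solves the dispatch problem exactly for a demand shifted by $\alpha\kappa\lambda$. The constant $\kappa$ compares the hitting and return times of the network and does not depend on the costs or limits. It vanishes for all balance equations precisely when $2Q-I$ is an isometry, and for out-degree weights the graphs with this property are classified by Theorem 2. On them, the generators reach the optimum although their estimates need not agree.

Two cases are not covered. If $p^*$ lies on the relative boundary of $\mathcal X$, the projection can remain active at the fixed point, and (5) need not hold. Also, for the single vector $\eta=\mathbf 1$, formula (3) decides exactness for any given graph, but we have no combinatorial list of all exact graphs.
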